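# Minimax Rates for Quantile Prediction by Averaging Small Varying Coefficient Models under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately a conditional quantile can be predicted by averaging candidate models that contain at most $k$ covariates each, when the candidates may be fitted in any way. The true model has independent standard normal covariates, standard normal errors and $q$ varying coefficients of Hölder smoothness $s$, where $q\to\infty$ and $q\le n$. Put $\gamma=2s/(2s+1)$. For fixed $k$ and nonrandom weights, the minimax mean squared error has the exact order
$$qn^{-\gamma}+q(q/n)^{2s(1-\gamma^k)}.$$
We also find the exact order when the weights and tuning parameters carry a limited amount of information about the full sample. For marginal models ($k=1$), even unrestricted oracle weights do not improve the rate. Thus, for $s=2$, marginal model averaging can be uniformly consistent in excess check loss if and only if $q=o(n^{4/9})$, whereas a joint fit can be if $q=o(n^{4/5})$. When $q\asymp n^\gamma$ and the weights are nonrandom, the smallest candidate size that attains the rate of the joint fit is $(1+o(1))\log\log n/\log(1/\gamma)$.

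**Keywords** Coordinate degree, minimax lower bound, model averaging, quantile prediction, varying coefficient model

**MR(2010) Subject Classification** 62G08, 62G20, 62C20

## 1 Introduction

When there are many covariates, a common way to predict is to fit many small models and combine them. The weights can be chosen by a Mallows criterion [8] or by cross-validation [14], or they can be fixed, as in complete subset regression [6]. Li, Linton and Lu [13] proposed combining one-dimensional nonparametric regressions, and [4] carried this idea to ultrahigh dimension. Guo, Lv, Yang, Tu and Tian [7] predict a conditional quantile by an affine combination of marginal varying coefficient fits. Their theory for the weights allows $q=O(n^{c_1})$ active covariates with $c_1<1/2$. It does not give the error of the resulting prediction, or say how much better smoothers, better weights or larger candidates could reduce it.

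Existing lower bounds address different questions. Klopp and Pensky [10] obtained minimax rates for sparse varying coefficient models over all estimators. Tsybakov [18] and Peng [17] bounded the cost of competing with the best combination of given candidates. The works closest to ours study how the size of the candidates affects the risk: [1, 12] for random subsets in linear models, and Cui and Yang [5] for collections of limited size and dimension. All three assume least squares fits. To our knowledge, the best rate over all possible fits of the candidates has not been determined.

The difficulty is cancellation. Each small model treats the omitted covariates as noise, so it is a poor estimator even of its own coefficients. However, the errors of overlapping models can cancel, and a sum of two-variable fits can converge polynomially faster than any marginal fit. A lower bound must therefore handle all candidates together.

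We obtain three results in a varying coefficient model with independent normal covariates and normal errors. First, we find the best rate for marginal model averaging with arbitrary smoothers and oracle weights. For twice differentiable coefficients and unit error variance, uniform consistency ends at $q\asymp n^{4/9}$, inside the range of $q$ considered in [7]. Second, we find the exact rate for every fixed candidate size $k$, as a function of the information used for weighting and tuning. One more covariate per candidate turns out to be worth exactly one round of refitting the residuals. Finally, our bounds allow $k$ to grow, which yields a sharp $\log\log n$ threshold for the candidate size.

Several of our tools have known origins. Sums of functions of few coordinates are the low coordinate degree functions of Hopkins [9] and Kunisky [11], who study testing problems. Here a coordinate is a whole column of the design. Our lower bound adapts the repeated Cauchy–Schwarz argument of Babai, Nisan and Szegedy [2], organized as a round elimination [15]. The new ingredients are a prior on $k+1$ nested scales and a change of measure that removes one scale at a time. The matching procedure is a sample-split form of $L_2$ boosting [3].

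Section 2 introduces the model and treats marginal averaging. Section 3 treats candidates of general size. Section 4 works out an example, and Section 5 concludes. All theorems are proved in the Appendix.

## 2 Marginal Model Averaging with a Diverging Number of Covariates

### 2.1 Varying Coefficient Quantile Model

We observe $n$ independent copies $(Y_i,X_i,U_i)$ of $(Y,X,U)$, where $X\in\mathbb R^p$, $p\ge q$, and
$$Y=\sum_{j=1}^q\beta_j(U)X_j+\sigma\varepsilon. \tag{2.1}$$
Fix $s>0$ and $\tau\in(0,1)$. Put $\gamma=2s/(2s+1)$ and $s_0=\lceil s\rceil-1$. Let $\mathcal H^s$ consist of the functions $f:[0,1]\to[1/4,3/4]$ whose derivatives up to order $s_0$ are bounded by one and satisfy $|f^{(s_0)}(u)-f^{(s_0)}(v)|\le|u-v|^{s-s_0}$. We use the following conditions.

- **(A1)** $U\sim U(0,1)$, $X\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$ are independent.
- **(A2)** $\beta_j\in\mathcal H^s$ for $j=1,\dots,q$. Suprema over $\beta$ refer to this class.
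- **(A3)** $0<\sigma^2\le q\le n$.

Condition (A1) favors small models, because omitting covariates does not bias the remaining slopes. Condition (A2) keeps every active coefficient of order one. Condition (A3) says that the noise is at most of the order of the signal. Procedures may use $s$, $\sigma$, the design distribution and the active set. Our lower bounds therefore owe nothing to variable selection, and they hold for every $p$.

The conditional $\tau$-quantile is
$$m_\tau(x,u)=\sigma\Phi^{-1}(\tau)+\sum_{j=1}^q\beta_j(u)x_j.$$
We write $\|\cdot\|_r$ for the $L^r$ norm under the law of a new $(X,U)$, and $|\cdot|_r$ for vector norms. Positive constants $c,C$ depend only on $s$, and also on $\tau$ when the check loss is involved. All fits are assumed measurable, and integrable in $(x,u)$.

Let $\rho_\tau(v)=v\{\tau-I(v<0)\}$. The excess check loss of a predictor $m$ is
$$\mathcal E(m)=E\rho_\tau\{Y-m(X,U)\}-E\rho_\tau\{Y-m_\tau(X,U)\}=\sigma E\Psi\{(m-m_\tau)(X,U)/\sigma\},$$
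where $\Psi(t)=\int_0^t[\Phi\{\Phi^{-1}(\tau)+v\}-\tau]\,dv$. We have $\Psi(t)\asymp H(t):=\sqrt{1+t^2}-1$. Since $H$ is convex and $H(\sqrt{\cdot})$ is concave, every estimator $\hat m$ satisfies
$$c\sigma H\big(E\|\hat m-m_\tau\|_1/\sigma\big)\le E\mathcal E(\hat m)\le C\sigma H\big(\{E\|\hat m-m_\tau\|_2^2\}^{1/2}/\sigma\big). \tag{2.2}$$
We prove lower bounds in $L^1$ and upper bounds in $L^2$. They therefore determine both the mean squared error and the excess check loss.

### 2.2 Oracle Weights and Minimax Property

For $S\subseteq\{1,\dots,p\}$, let $\mathcal D_S=(Y_i,X_{i,S},U_i)_{i\le n}$ be the data available to the candidate model $S$.

**Theorem 2.1** *Suppose that (A1)–(A3) hold and $q\ge C$. Let $T$ be any statistic of the full sample with at most $e^q$ values, and let $\hat Q_j=\hat Q_j(x_j,u;\mathcal D_{\{j\}},T)$ be arbitrary marginal fits. Then*
$$\sup_\beta E\inf_{w\in\mathbb R^{p+1}}\Big\|w_0+\sum_{j=1}^pw_j\hat Q_j-m_\tau\Big\|_1\ge c\{q(q/n)^\gamma\}^{1/2}.$$
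*Conversely, there are marginal fits and nonrandom weights whose combination has mean squared error at most $Cq(q/n)^\gamma$, uniformly in $\beta$.*

The infimum is inside the expectation, so the weights may depend on the sample and on $\beta$. The theorem covers the predictor of [7] with any penalty. Its bandwidths may be fixed, chosen within each marginal model, or chosen jointly from $e^q$ possibilities. When $\sigma=1$ and $q=O(n^\gamma)$, a joint fit has risk of order $qn^{-\gamma}$, so marginal averaging loses the factor $q^\gamma$.

**Remark 2.2** This loss is not an approximation error. For $\tau=1/2$, the marginal quantiles are $M_j=\beta_j(U)X_j$, $j\le q$, and their sum is exactly $m_\tau$. The Gram matrix of $(1,M_1,\dots,M_q)$ is diagonal with entries in $[1/16,1]$, so the eigenvalue condition (C6) of [7] holds.

The marginal residual densities are of order $q^{-1/2}$, so the lower bound in condition (C4) of [7] is not uniform in $n$. With uniformly bounded marginal quantiles, such uniformity would in fact force $q=O(1)$. To see this in a general model, let $\psi=\tau-I(Y\le0)$. A uniform density bound near zero gives $E\psi M_j\ge cEM_j^2$, by conditioning on $(X_j,U)$. Then (C6) gives $cq\le E\psi\sum_{j\le q}M_j\le C\sqrt q$, with constants depending on the assumed bounds.

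## 3 Model Averaging with Larger Candidates

### 3.1 Averages of Order $k$

We call $\hat m$ an *average of order $k$ with budget $B\ge0$* if
$$\hat m(x,u)=\sum_{|S|\le k}g_S(x_S,u;\mathcal D_S,T), \tag{3.1}$$
where the $g_S$ are arbitrary and $T$ is a statistic of the full sample with at most $e^B$ values. Weights of either sign are absorbed in $g_S$. Budget zero allows any number of candidates with nonrandom weights. A positive budget allows weights, bandwidths or the list of candidates to be chosen from the full sample. Some limit on $T$ is needed, since otherwise $T$ could be the joint fit itself.

Similarly, a *coefficient estimator of order $k$* is a vector $\tilde\beta=(\tilde\beta_1,\dots,\tilde\beta_q)$ of the form
$$\tilde\beta_j(u)=\sum_{S\ni j,\ |S|\le k}f_{j,S}(u;\mathcal D_S).$$
The zero estimator has order $0$. If $\tilde\beta$ has order $k$, then $\sigma\Phi^{-1}(\tau)+\sum_j\tilde\beta_j(u)x_j$ is an average of order $k$.

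The optimal procedure repeats one update. Let $\Pi_D$ be the orthogonal projection of $L^2[0,1]$ onto piecewise polynomials of degree at most $s_0$ on $D$ equal cells, and let $K_D$ be its kernel. Given $\tilde\beta$ and a fresh batch $\mathcal I$ of observations, put
$$\tilde\beta_j^{\rm new}=\Pi_D\tilde\beta_j+\frac1{|\mathcal I|}\sum_{i\in\mathcal I}K_D(\cdot,U_i)X_{ij}\Big\{Y_i-\sum_{l=1}^q\tilde\beta_l(U_i)X_{il}\Big\}. \tag{3.2}$$
A term $X_{ij}X_{il}f_{l,S}(U_i;\mathcal D_S)$ uses only $\mathcal D_{S\cup\{j\}}$, because $l\in S$. Hence (3.2) raises the order by at most one.

### 3.2 Minimax Theory

With the convention $q/0=\infty$, define
$$h_1=\min\{(q/n)^{1-\gamma},\,q/B\},\qquad h_{b+1}=(q/n)^{1-\gamma}h_b^\gamma,\qquad r_{k,B}=q\{(\sigma^2/n)^\gamma+h_k^{2s}\}.$$
In particular,
$$r_{k,B}=q(\sigma^2/n)^\gamma+q(q/n)^{2s(1-\gamma^k)}\qquad\text{if }B\le q(n/q)^{1-\gamma}. \tag{3.3}$$

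The central step is a lower bound that holds even when an oracle chooses among exponentially many estimators.

**Proposition 3.1** *Suppose that (A1)–(A3) hold, $k\ge1$, $q\ge e^{Ck}$ and $B\ge0$. If $k\ge2$, suppose also that $B\le n$. Every family $\{\tilde\beta^t\}$ of at most $e^B$ coefficient estimators of order $k$ satisfies*
$$\sup_\beta E\min_t\sum_{j=1}^q\|\tilde\beta_j^t-\beta_j\|_1\ge e^{-Ck^2}qh_k^s.$$

Combining it with an analysis of (3.2) gives the main theorem.

**Theorem 3.2** *Suppose that (A1)–(A3) hold, $k\ge1$, $q\ge e^{Ck}$ and $0\le B\le n$.*

*(i) Every average of order $k$ with budget $B$ satisfies*
$$\sup_\beta E\|\hat m-m_\tau\|_1\ge e^{-Ck^2}r_{k,B}^{1/2}.$$

*(ii) Some average of order $k$ with budget $B$ satisfies*
$$\sup_\beta E\|\hat m-m_\tau\|_2^2\le Cr_{k,B}.$$

*Hence, for fixed $k$, the minimax mean squared error over these averages has order $r_{k,B}$. The minimax excess check loss has order $\min(r_{k,B}/\sigma,\,r_{k,B}^{1/2})$.*

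Write $\kappa_k=2s(1-\gamma^k)$ and $\alpha_k=\kappa_k/(1+\kappa_k)$.

**Corollary 3.3** *Suppose that (A1)–(A3) hold, $\sigma=1$, $q\to\infty$ and $B\le q(n/q)^{1-\gamma}$. Consider averages with budget $B$, and take all risks uniformly in $\beta$.*

*(i) For fixed $k$, the expected excess check loss can tend to zero at order $k$ if and only if $q=o(n^{\alpha_k})$.*

*(ii) For fixed $k$, mean squared error $O(qn^{-\gamma})$ is attainable at order $k$ if and only if $q=O(n^{\alpha_{k-1}})$.*

*(iii) If $q\asymp n^\gamma$, this error is attainable at order $k_n=\lceil\log\log n/\log(1/\gamma)\rceil$. For fixed $\epsilon>0$, it is not attainable at any order $k\le(1-\epsilon)k_n$.*

**Remark 3.4** For fixed $k$, the lower bound extends by rounding to $M\le n$ data-driven real weights, provided the weights and the $L^1$ norms of the candidates are bounded by a power of $n$. Rounding with $B=O(M\log n)$ changes the predictor by at most $n^{-s-1}$ in $L^1$, while $r_{k,B}^{1/2}\ge n^{-s}$. Thus $o\{q(n/q)^{1-\gamma}/\log n\}$ such weights cannot improve (3.3). A separate free weight for every subset of size $k\ge2$ can exceed this budget. Unbounded weights are covered only for $k=1$, by Theorem 2.1.

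## 4 An Example

Take $s=2$, corresponding to the smoothness assumed in [7], and $\sigma=1$. Table 1 lists the resulting exponents.

| $k$ | Mean squared error | Consistent if and only if | Attains $qn^{-4/5}$ if and only if |
|---|---|---|---|
| 1 | $q(q/n)^{4/5}$ | $q=o(n^{4/9})$ | never |
| 2 | $qn^{-4/5}+q(q/n)^{36/25}$ | $q=o(n^{36/61})$ | $q=O(n^{4/9})$ |
| 3 | $qn^{-4/5}+q(q/n)^{244/125}$ | $q=o(n^{244/369})$ | $q=O(n^{36/61})$ |

Table 1  Minimax behavior at order $k$ when $q\to\infty$ and $B\le q(n/q)^{1/5}$

For instance, let $q\asymp n^{0.48}$. The worst-case mean squared error of every marginal average grows at least as fast as $n^{0.064}$. The best average of pairs has error of order $n^{-0.2688}$, and triples attain the joint rate $n^{-0.32}$. For pairs, a budget up to $n^{0.584}$ does not change the rate, and a budget of order $n^{0.6}$ is necessary and sufficient to reach $n^{-0.32}$.

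## 5 Conclusions

Averaging small models has a statistical cost even when the average is exactly correct in the population. In the Gaussian model (2.1), we have determined this cost for every fixed candidate size and every budget up to $n$. Changing the smoother or the weights cannot remove it for marginal models. Enlarging the candidates reduces it at the pace of residual refitting, and no faster.

The lower bounds apply to every model class that contains ours. The upper bounds serve to show sharpness: they use the known design and error distributions, and we do not claim them for correlated covariates or heavy-tailed errors.

## Appendix

Fix a smooth function $\phi$ supported in $(0,1)$, with $0\le\phi\le1$ and $\phi=1$ on $[1/4,3/4]$. For $J=[a,a+\delta)$, let $\phi_J(u)=\phi\{(u-a)/\delta\}$. The *core* of $J$ is $J^\circ=[a+\delta/4,a+3\delta/4)$. Choose $c_0=c_0(s)\le1/2$ so small that
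$$\tfrac12+c_0\delta^s\sum_Jv_J\phi_J\in\mathcal H^s$$
whenever $|v_J|\le1$ and the $J$ are disjoint subintervals of $[0,1]$ of length $\delta$.

**Lemma A.1** *Let $k\ge1$, $m=\sum_{|S|\le k}g_S(x_S,u)$ and $\tilde\beta_j(u)=\sqrt{\pi/2}\,E\{m(X,u)\operatorname{sgn}X_j\}$. Only sets $S\ni j$ contribute to $\tilde\beta_j$, and*
$$\sum_{j=1}^q\|\tilde\beta_j-\beta_j\|_1\le e^k\sqrt{\pi q/2}\,\|m-m_\tau\|_1.$$

*Proof* The first claim follows from independence. For fixed $u$, the function
$$F(z)=E\{(m-m_\tau)(X,u)\mid\operatorname{sgn}X=z\}$$
is a polynomial of degree at most $k$ on $\{\pm1\}^p$. Its coefficient of $z_j$ is $\sqrt{2/\pi}\,(\tilde\beta_j-\beta_j)(u)$. Under the uniform law, every polynomial of degree at most $k$ satisfies $(EF^2)^{1/2}\le e^kE|F|$ [16, Theorem 9.22]. Parseval's identity and Jensen's inequality give
$$|\tilde\beta(u)-\beta(u)|_2\le e^k\sqrt{\pi/2}\,E|(m-m_\tau)(X,u)|.$$
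Use $|\cdot|_1\le\sqrt q\,|\cdot|_2$ and integrate over $u$. □

**Proof of Theorem 2.1** We use Proposition 3.1 and Theorem 3.2, whose proofs below do not depend on this one. The upper bound is Theorem 3.2(ii) with $k=1$ and $B=0$.

For each value $t$ of $T$, let $f_j^t(u)=E\{\hat Q_j(X_j,u;\mathcal D_{\{j\}},t)\operatorname{sgn}X_j\}$, with the sample held fixed. Let $\bar f_j^t=f_j^t/\|f_j^t\|_1$, or zero if the norm vanishes. This function still depends only on $\mathcal D_{\{j\}}$. By Lemma A.1, the infimum in the theorem is at least
$$cq^{-1/2}\sum_{j=1}^q\inf_{v_j\in\mathbb R}\|v_j\bar f_j^T-\beta_j\|_1. \tag{A.1}$$
Since $\|\beta_j\|_1\le1$, values $|v_j|>2$ do no better than $v_j=0$.

Let $h=(q/n)^{1-\gamma}$ and $\eta\in(0,1)$. Restricting every $v_j$ to $\eta h^s\mathbb Z\cap[-2,2]$ increases the sum in (A.1) by at most $q\eta h^s$. As $t$ and the grid values vary, $(v_j\bar f_j^t)_{j\le q}$ ranges over at most
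$$e^q\{5/(\eta h^s)\}^q\le\exp(A_\eta q/h),\qquad A_\eta=1+s+\log(5/\eta),$$
coefficient estimators of order one. Apply Proposition 3.1 with $B=A_\eta q/h$, so that $h_1=h/A_\eta$. The worst-case expectation of the sum in (A.1) is then at least $qh^s(cA_\eta^{-s}-\eta)$. Choose $\eta$ so that $\eta\le cA_\eta^{-s}/2$, and note that $h^{2s}=(q/n)^\gamma$. □

**Proof of Proposition 3.1** We place $k+1$ groups of covariates on successively finer scales. A candidate that contains a covariate of the finest group must miss one of the other groups entirely. We cancel the candidates that miss each group in turn, until none remain.

*Step 1: the scales.* Put $h_0=1$. For $0\le b<k$,
$$h_{b+1}\le h_b,\qquad nh_{b+1}^{2s+1}\le qh_b^{2s},\qquad B\le q/h_1. \tag{A.2}$$
For $b\ge1$, the first inequality uses $B\le n$, which gives $h_b\ge q/n$.

Let $d=\lfloor q/(2k+2)\rfloor$ and $\mu=4^{-k-2}d$. Since $q\ge e^{Ck}$, we have $d\ge q/(4k+4)$ and $\mu\ge(k+1)\log4$. Choose $\lambda=e^{-C_1k}$, with $C_1=C_1(s)$ so large that
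$$4^k(2\lambda)^{2s}\le1/4,\qquad 37\lambda q\le\mu.$$
Let $\delta_b$ be the largest integer power of two not exceeding $\lambda^bh_b$, and set
$$\ell_b=4^{-b}/\delta_b,\qquad a_b=c_0\delta_b^s,\qquad \nu_b=4^k(\delta_{b+1}/\delta_b)^{2s}.$$
Then $\delta_0=\ell_0=1$, $\delta_{b+1}/\delta_b\le2\lambda h_{b+1}/h_b$ and $\ell_{b+1}\ge1/(4\lambda h_{b+1})$. By (A.2),
$$\nu_b\le\tfrac14,\qquad \ell_b\le8\lambda\ell_{b+1},\qquad \max(1,n\nu_b)\le\lambda q\ell_{b+1},\qquad B\le4\lambda q\ell_1.$$
In particular, the $\ell_b$ are increasing powers of two.

Define $\zeta_0=e^{-B}/2$ and $\zeta_b=e^{-\mu\ell_b}$ for $b\ge1$. The preceding bounds give $\log(1/\zeta_b)\le8\lambda q\ell_{b+1}$. Hence
$$4\log(1/\zeta_b)+4n\nu_b+\log2\le37\lambda q\ell_{b+1}\le\mu\ell_{b+1},$$
that is,
$$\zeta_b^4e^{-4n\nu_b}\ge2\zeta_{b+1},\qquad 0\le b<k. \tag{A.3}$$

Call a sign matrix $\Xi$ with $d$ rows *good* if $\Xi^T\Xi\succeq(d/2)I$. A sign matrix with at most $2^k$ columns is good if all off-diagonal entries of $\Xi^T\Xi$ are at most $2^{-k-1}d$ in absolute value. For a uniformly random such matrix, Hoeffding's inequality gives
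$$P(\Xi\text{ is not good})\le4^ke^{-2\mu}\le e^{-\mu}/4. \tag{A.4}$$

*Step 2: the prior.* Build a tree of intervals with root $[0,1)$ at level $0$. For $b<k$, the children of a level-$b$ interval are the intervals of length $\delta_{b+1}$ that partition its core. There are $\delta_b/(2\delta_{b+1})=2\ell_{b+1}/\ell_b$ of them.

Let $\xi_J=\mathbf 1\in\mathbb R^d$ at the root. For all other $J$, let the $\xi_J$ be independent and uniform on $\{\pm1\}^d$. Put
$$\theta_b=a_b\sum_{J\text{ of level }b}\xi_J\phi_J.$$
Choose disjoint sets $G_b^+,G_b^-\subset\{1,\dots,q\}$, $0\le b\le k$, each of size $d$, and write $G_b=G_b^+\cup G_b^-$. Define
$$\beta_{G_b^\pm}=\tfrac12\mathbf 1\pm\theta_b/\sqrt2,$$
and let the other active coefficients equal $1/2$. Then (A2) holds. With $V_{ib}=(X_{i,G_b^+}-X_{i,G_b^-})/\sqrt2$,
$$Y_i=\tfrac12\sum_{j\le q}X_{ij}+\sigma\varepsilon_i+\sum_{b=0}^k\theta_b(U_i)^TV_{ib}. \tag{A.5}$$
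Let $\mathcal O$ collect the $U_i$, the $\varepsilon_i$, the sums $X_{i,G_b^+}+X_{i,G_b^-}$, and all covariates outside $\bigcup_bG_b$. It determines the first two terms in (A.5). The collections $\mathcal O$, $(V_{ib})$ and $(\xi_J)$ are independent, and the $V_{ib}$ are independent $N(0,I_d)$ vectors.

For $J$ of level $k$, let $\hat\xi_J^t$ be the average over $J^\circ$ of $(\tilde\beta^t_{G_k^+}-\tilde\beta^t_{G_k^-})/(\sqrt2a_k)$. Then
$$\sum_j\|\tilde\beta_j^t-\beta_j\|_1\ge\tfrac12a_k\delta_kL_t,\qquad L_t=\sum_{J\text{ of level }k}|\xi_J-\hat\xi_J^t|_1.$$
Set $R=2^{-k-2}d\ell_k$. It suffices to show that
$$P(\min_tL_t\le R)<1/2. \tag{A.6}$$
Indeed, the Bayes risk is then at least
$$a_k\delta_kR/4=c_0\delta_k^s\,d\,8^{-k}/16\ge e^{-Ck^2}qh_k^s.$$
Suppose from now on that (A.6) fails.

*Step 3: the induction statement.* We repeatedly use the following consequence of Fubini's theorem. If an event has probability at least $\zeta$, and $W$ is independent of the remaining variables, then $W$ can be fixed at some value so that the event still has probability at least $\zeta$. We call this *freezing* $W$.

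By the union bound, some $t$ satisfies $P(L_t\le R)\ge\zeta_0$. Freeze $\mathcal O$ for this event. The $U_i$ are now fixed.

A *configuration of level $b$* consists of a set $\mathcal L$ of $\ell_b$ intervals of level $b$ and fixed good matrices $\Xi_I\in\{\pm1\}^{d\times2^b}$, $I\in\mathcal L$. For $l\ge b$, let $\mathcal L(l)$ be the set of level-$l$ intervals contained in members of $\mathcal L$. Let $\mathcal N=\{i:U_i\in I^\circ\text{ for some }I\in\mathcal L\}$. The configuration defines an experiment with the following independent variables:

- $V_{il}\sim N(0,I_d)$, for $i\in\mathcal N$ and $b\le l\le k$;
- $\Xi_J$ uniform on $\{\pm1\}^{d\times2^b}$, for $J\in\mathcal L(l)$ and $b<l\le k$.

Its responses are
$$y_i=\sum_{l=b}^ka_l\sum_{J\in\mathcal L(l)}\phi_J(U_i)\,\Xi_J^TV_{il}\in\mathbb R^{2^b},\qquad i\in\mathcal N. \tag{A.7}$$
Write $V_{-l}$ for all the vectors $V_{il'}$ of the experiment with $l'\ne l$. Consider the following statement.

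> $(\mathrm S_b)$ There are a configuration of level $b$, a vector $z\in\{\pm1\}^{2^b}$ and measurable functions $F_{l,J}$ such that, with probability at least $\zeta_b$,
> $$\sum_{J\in\mathcal L(k)}\Big|\Xi_Jz-\sum_{l=b}^{k-1}F_{l,J}(y,V_{-l})\Big|_1\le2^bR. \tag{A.8}$$

Statement $(\mathrm S_0)$ holds. Take $\mathcal L$ to consist of the root, with $\Xi_J=\xi_J$ and $z=1$. Freeze $V_{il}$ for $i\notin\mathcal N$. For these $i$, the response $Y_i$ is then fixed, because $\theta_0$ is nonrandom and $\theta_l(U_i)=0$ for $l\ge1$. For $i\in\mathcal N$, the difference $Y_i-y_i$ is fixed. Each set $S$ that contributes to $\hat\xi_J^t$ meets $G_k$ and has at most $k$ elements. It is therefore disjoint from some $G_l$ with $l<k$, and $\mathcal D_S$ is a function of $(y,V_{-l})$. Grouping the terms by the least such $l$ gives (A.8).

Statement $(\mathrm S_k)$ is false. Its inner sum is empty, and each good $\Xi_J$ satisfies
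$$|\Xi_Jz|_1\ge|\Xi_Jz|_2^2/|\Xi_Jz|_\infty\ge d/2.$$
The left side of (A.8) is thus at least $d\ell_k/2>2^kR$.

It remains to prove that $(\mathrm S_b)$ implies $(\mathrm S_{b+1})$ for $b<k$.

*Step 4: a change of measure.* Assume $(\mathrm S_b)$. For $i\in\mathcal N$, let $I(i)$ be the member of $\mathcal L$ whose core contains $U_i$. Then
$$y_i=a_b\Xi_{I(i)}^TV_{ib}+y_i',$$
where $y_i'$ collects the levels $l>b$ in (A.7). Let $V'=(V_{il})_{l>b}$, and let $\Xi'$ collect the random sign matrices. Thus $y'$ is a function of $(V',\Xi')$.

Put $\Gamma_i=a_b^2\Xi_{I(i)}^T\Xi_{I(i)}\succeq(a_b^2d/2)I$. Let $V_i^\perp$ be the component of $V_{ib}$ orthogonal to the columns of $\Xi_{I(i)}$. Then
$$V_{ib}=V_i^\perp+a_b\Xi_{I(i)}\Gamma_i^{-1}(y_i-y_i'). \tag{A.9}$$
By (A.9), we may regard (A.8) as an event $A$ in the variables $(y,V^\perp,V',\Xi')$.

Under their law $P$, the collections $V^\perp$, $V'$ and $\Xi'$ are independent. Given these, the $y_i$ are independent $N(y_i',\Gamma_i)$. Let $P_0$ be the same law with every conditional mean $y_i'$ replaced by zero. The Gaussian likelihood ratio satisfies
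$$E_0(dP/dP_0)^2=E\exp\Big(\sum_{i\in\mathcal N}|\Gamma_i^{-1/2}y_i'|_2^2\Big).$$
Given $\Xi'$, the vectors $\Gamma_i^{-1/2}y_i'$ are independent and centered Gaussian. At most one $\phi_J(U_i)$ is nonzero at each level, so their covariance matrices have trace at most
$$\frac{2}{a_b^2d}\,2^bd\sum_{l>b}a_l^2\le k2^k(\delta_{b+1}/\delta_b)^{2s}\le\nu_b\le\tfrac14.$$
Apply $(1-2x)^{-1/2}\le e^{2x}$, valid for $0\le x\le1/4$, to their eigenvalues. This gives $E_0(dP/dP_0)^2\le e^{2n\nu_b}$. By the Cauchy–Schwarz inequality,
$$P_0(A)\ge\zeta_b^2e^{-2n\nu_b}.$$

Under $P_0$, the pair $(y,V^\perp)$ is independent of $(V',\Xi')$. Freeze it. The term $F_{b,J}(y,V_{-b})$ becomes a function of $V'$ alone. By (A.9), each term $F_{l,J}(y,V_{-l})$ with $l>b$ becomes a function $F'_{l,J}(y',V'_{-l})$.

*Step 5: cancellation.* Keep $V'$ and draw two independent copies $\Xi^{(1)},\Xi^{(2)}$ of $\Xi'$. Let $y^{(1)},y^{(2)}$ be the corresponding values of $y'$. By Jensen's inequality and (A.3), the event $A$ occurs for both copies with probability
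$$E\{P_0(A\mid V')^2\}\ge\zeta_b^4e^{-4n\nu_b}\ge2\zeta_{b+1},$$
where $(y,V^\perp)$ remains frozen. Define
$$\Xi_J^*=(\Xi_J^{(1)},\Xi_J^{(2)}),\qquad z^*=(z^T,-z^T)^T,\qquad y_i^*=(y_i^{(1)T},y_i^{(2)T})^T,$$
$$F^*_{l,J}(y^*,V'_{-l})=F'_{l,J}(y^{(1)},V'_{-l})-F'_{l,J}(y^{(2)},V'_{-l}).$$
The term $F_{b,J}$ is the same for both copies, so it cancels on subtraction. By the triangle inequality, with probability at least $2\zeta_{b+1}$,
$$\sum_{J\in\mathcal L(k)}\Big|\Xi_J^*z^*-\sum_{l=b+1}^{k-1}F^*_{l,J}(y^*,V'_{-l})\Big|_1\le2^{b+1}R. \tag{A.10}$$

The $\Xi_J^*$ are independent and uniform on $\{\pm1\}^{d\times2^{b+1}}$, and $\mathcal L(b+1)$ has $2\ell_{b+1}$ members. By (A.4), the probability that fewer than $\ell_{b+1}$ of their matrices are good is at most
$$4^{\ell_{b+1}}(e^{-\mu}/4)^{\ell_{b+1}}=\zeta_{b+1}.$$
We can therefore freeze all matrices of level $b+1$ so that at least $\ell_{b+1}$ are good and (A.10) has probability at least $\zeta_{b+1}$.

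Let $\mathcal L^*\subset\mathcal L(b+1)$ consist of $\ell_{b+1}$ intervals with good matrices. Let $\mathcal N^*$ be the set of $i$ with $U_i$ in one of their cores. Discard the nonnegative terms of (A.10) with $J\notin\mathcal L^*(k)$. Freeze the matrices of all intervals not contained in members of $\mathcal L^*$, and freeze $V_{il}$ for $i\notin\mathcal N^*$.

Every matrix that is still random belongs to an interval inside a core of $\mathcal L^*$. Hence $y_i^*$ is fixed for $i\notin\mathcal N^*$. For $i\in\mathcal N^*$, it is given by (A.7) for the configuration $\mathcal L^*$. This proves $(\mathrm S_{b+1})$.

By induction $(\mathrm S_k)$ holds, which is a contradiction. Thus (A.6) is true. □

**Proof of Theorem 3.2** (i) For each value $t$ of $T$, apply Lemma A.1 to (3.1) with $T$ replaced by $t$. This gives at most $e^B$ coefficient estimators $\tilde\beta^t$ of order $k$. Proposition 3.1 yields
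$$\sup_\beta E\|\hat m-m_\tau\|_1\ge e^{-Ck^2}\sqrt q\,h_k^s.$$

The other term of $r_{k,B}$ is the classical one. Let $D=\lceil(n/\sigma^2)^{1-\gamma}\rceil$ and $\beta_j=1/2+c_0D^{-s}\sum_Jv_{jJ}\phi_J$, where $J$ ranges over the $D$ equal cells and $v_{jJ}=\pm1$. Changing one sign gives Kullback–Leibler divergence at most $2c_0^2nD^{-2s-1}/\sigma^2\le1/2$. By Assouad's lemma [19, Theorem 2.12], every estimator of the signs makes at least $qD/4$ errors in expectation, for some choice of the signs.

Given any estimator $\tilde\beta$, estimate each sign by the nearer alternative in $L^1(J)$. Each error contributes at least $c_0D^{-s-1}/2$ to the loss. Therefore
$$\sup_\beta E\sum_j\|\tilde\beta_j-\beta_j\|_1\ge cqD^{-s}\ge cq(\sigma^2/n)^{\gamma/2}.$$
Apply this to the estimator selected by $T$ and use Lemma A.1. The two bounds together prove (i).

(ii) Write $\chi=q/n$ and $\Delta(\tilde\beta)=q^{-1}\sup_\beta E\sum_j\|\tilde\beta_j-\beta_j\|_2^2$. By (A1), the predictor associated with $\tilde\beta$ has worst-case mean squared error $q\Delta(\tilde\beta)$.

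*One update.* Given $\tilde\beta$, the update (3.2) has mean $\Pi_D\beta_j$. Taylor's theorem gives $\|\Pi_D\beta_j-\beta_j\|_2^2\le CD^{-2s}$. Also $\|K_D(\cdot,u)\|_2^2\le CD$, and
$$E\{X_j^2(X^Tv+\sigma\varepsilon)^2\}\le3|v|_2^2+\sigma^2$$
for every fixed vector $v$. It follows that
$$\Delta(\tilde\beta^{\rm new})\le CD^{-2s}+CD\{q\Delta(\tilde\beta)+\sigma^2\}/|\mathcal I|.$$
Let $\omega$ be a nonrandom upper bound for $\{q\Delta(\tilde\beta)+\sigma^2\}/|\mathcal I|$. If $\omega\le1$, take $D=\lceil\omega^{-(1-\gamma)}\rceil$. If $\omega>1$, return the zero estimator. In both cases,
$$\Delta(\tilde\beta^{\rm new})\le C\omega^\gamma. \tag{A.11}$$

*Several updates.* Suppose that $2^{N+1}\le n$. Perform $N$ updates on disjoint batches of sizes $\lfloor n2^{b-N-2}\rfloor$, $b=1,\dots,N$, all independent of the starting estimator. The batches use at most $n/2$ observations in total, and batch $b$ has at least $n2^{b-N-3}$.

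Let $x_0\ge\chi^{2s}$, $x_b=(\chi x_{b-1})^\gamma$ and $\bar x_b=\max\{x_b,(\sigma^2/n)^\gamma\}$. For $x\ge\chi^{2s}$, we have $\chi^{2s}\le(\chi x)^\gamma\le x$. Hence $(\chi\bar x_{b-1})^\gamma\le\bar x_b$.

Suppose that the starting estimator has $\Delta\le A_0\bar x_0$, where $A_0\ge1$. By (A.11) and induction, the $b$th iterate has $\Delta\le A_b\bar x_b$, where $A_b=C2^{N-b}A_{b-1}^\gamma$ and $C\ge1$. Since
$$\log A_N\le\log A_0+\sum_{i\ge0}\gamma^i(\log C+i\log2),$$
the last iterate satisfies
$$\Delta\le CA_0\bar x_N, \tag{A.12}$$
with $C$ independent of $N$.

*Small budget.* If $h_1=\chi^{1-\gamma}$, start from zero with $x_0=1$ and $N=k$. Then $x_k=h_k^{2s}$, and (A.12) proves (ii) with budget zero.

*Large budget.* Otherwise $h_1=q/B\ge\chi$. On the first half of the sample, start from zero and perform $N=\lceil\log\log n/\log(1/\gamma)\rceil$ updates. The requirement $2^{N+1}\le n$ holds because $n\ge q\ge e^{Ck}$. Since
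$$x_N=\chi^{2s(1-\gamma^N)}\le e^{2s}\chi^{2s},$$
the resulting pilot $\check\beta$ has $\Delta(\check\beta)\le C\{\chi^{2s}+(\sigma^2/n)^\gamma\}$.

The class $\mathcal H^s$ has an $\epsilon$-net in the supremum norm with at most $\exp(C\epsilon^{-1/s})$ elements [20, Theorem 2.7.1]. Take $\epsilon=(Cq/B)^s$, and let $T_j$ be the net point nearest to $\check\beta_j$ in $L^2$. Then $T=(T_1,\dots,T_q)$ takes at most $e^B$ values, and
$$\|T_j-\beta_j\|_2\le2\|\check\beta_j-\beta_j\|_2+\epsilon.$$
Thus $\Delta(T)\le C\max\{h_1^{2s},(\sigma^2/n)^\gamma\}$.

Each fixed value of $T$ is a coefficient estimator of order one. Starting from $T$, perform $k-1$ updates on the second half of the sample, with $x_0=h_1^{2s}$. The associated predictor is an average of order $k$ with budget $B$, and (A.12) proves (ii).

The last assertion of the theorem follows from (i), (ii) and (2.2). □

**Proof of Corollary 3.3** By (3.3), $r_{k,B}=qn^{-\gamma}+q(q/n)^{\kappa_k}$. Since $\alpha_k<\gamma$, this tends to zero exactly when $q=o(n^{\alpha_k})$. This proves (i).

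For (ii), note that $\kappa_k=\gamma(1+\kappa_{k-1})$. Hence $(q/n)^{\kappa_k}=O(n^{-\gamma})$ exactly when $q=O(n^{\alpha_{k-1}})$.

For (iii), if $q\asymp n^\gamma$, then
$$r_{k,B}/(qn^{-\gamma})\asymp\exp(\gamma^{k+1}\log n)$$
uniformly in $k$. The condition $q\ge e^{Ck}$ holds for all $k\le k_n$ when $n$ is large. The ratio is bounded at $k=k_n$. For $k\le(1-\epsilon)k_n$, it is at least $\exp\{c(\log n)^\epsilon\}$ for large $n$, which dominates the factor $e^{Ck^2}$ lost in Theorem 3.2(i). □

## References

[1] Ando, R., Komaki, F.: On high-dimensional asymptotic properties of model averaging estimators. arXiv:2308.09476 (2023)

[2] Babai, L., Nisan, N., Szegedy, M.: Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. System Sci.*, 45, 204–232 (1992)

[3] Bühlmann, P., Yu, B.: Boosting with the $L_2$ loss: regression and classification. *J. Amer. Statist. Assoc.*, 98, 324–339 (2003)

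[4] Chen, J., Li, D., Linton, O., Lu, Z.: Semiparametric ultra-high dimensional model averaging of nonlinear dynamic time series. *J. Amer. Statist. Assoc.*, 113, 919–932 (2018)

[5] Cui, B., Yang, Y.: Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981 (2026)

[6] Elliott, G., Gargano, A., Timmermann, A.: Complete subset regressions. *J. Econometrics*, 177, 357–373 (2013)

[7] Guo, C. H., Lv, J., Yang, H., Tu, J. W., Tian, C. X.: Semiparametric model averaging for ultrahigh-dimensional conditional quantile prediction. *Acta Math. Sin. (Engl. Ser.)*, 39, 1171–1202 (2023)

[8] Hansen, B. E.: Least squares model averaging. *Econometrica*, 75, 1175–1189 (2007)

[9] Hopkins, S. B.: Statistical Inference and the Sum of Squares Method. Ph.D. thesis, Cornell University, 2018

[10] Klopp, O., Pensky, M.: Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Statist.*, 43, 1273–1299 (2015)

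[11] Kunisky, D.: Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. arXiv:2403.07862 (2024)

[12] LeJeune, D., Javadi, H., Baraniuk, R. G.: The implicit regularization of ordinary least squares ensembles. arXiv:1910.04743 (2019)

[13] Li, D., Linton, O., Lu, Z.: A flexible semiparametric forecasting model for time series. *J. Econometrics*, 187, 345–357 (2015)

[14] Lu, X., Su, L.: Jackknife model averaging for quantile regressions. *J. Econometrics*, 188, 40–58 (2015)

[15] Miltersen, P. B., Nisan, N., Safra, S., Wigderson, A.: On data structures and asymmetric communication complexity. *J. Comput. System Sci.*, 57, 37–49 (1998)

[16] O'Donnell, R.: Analysis of Boolean Functions, Cambridge University Press, New York, 2014

[17] Peng, J.: Mallows-type model averaging: non-asymptotic analysis and all-subset combination. arXiv:2505.02637 (2025)

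[18] Tsybakov, A. B.: Optimal rates of aggregation. In: Learning Theory and Kernel Machines, Springer, Berlin, 303–313, 2003

[19] Tsybakov, A. B.: Introduction to Nonparametric Estimation, Springer, New York, 2009

[20] van der Vaart, A. W., Wellner, J. A.: Weak Convergence and Empirical Processes, Springer, New York, 1996
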